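\documentclass[11pt]{article}
\usepackage{times}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem*{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Sig}{\mathcal{S}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\In}{\mathrm{In}}

\title{Linear memory lifetime from logarithmically many\\ unreliable switches per synapse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{quote}\bf
The complex synapse of Benna and Fusi gives a population of $N$ synapses a memory lifetime of order $N/\log N$, provided that its variables are almost free of leaks over that lifetime. We show that long-lived components are unnecessary. We construct a synapse from $O(\log N)$ binary switches, each of which reads a bounded number of others and fails independently, with any fixed probability below one half, every time a memory is stored. A failed switch may take any value. We assume balanced random memories, a plasticity signal that reaches every switch, and an efficacy given by the exact majority of a pool of switches. The steady-state signal to noise ratio then starts at order $\sqrt N$ or higher, is at least a constant multiple of the Benna--Fusi power law throughout the guaranteed lifetime, and that lifetime can be made any fixed fraction, below one, of $2N/\pi$. No independent synapses with binary efficacy last asymptotically longer, and at a fixed positive failure rate the number of switches is optimal up to a constant factor. The results are asymptotic, with large constants.
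\end{quote}

\section*{Introduction}

A synapse has to protect its memories from two kinds of damage. New memories overwrite old ones, and the molecules that hold them are degraded and replaced. The two problems have mostly been studied separately.

Overwriting severely limits simple bounded synapses (Amit and Fusi, 1994; Fusi and Abbott, 2007), and internal complexity helps (Fusi et al., 2005; Lahiri and Ganguli, 2013). The reference solution is the model of Benna and Fusi (2015), reviewed by Fusi (2021). It couples $O(\log N)$ variables, with $O(\sqrt{\log N})$ levels each, in a diffusive chain. In a population of $N$ synapses the signal to noise ratio (SNR) of a memory of age $u$ is of order $\sqrt{N/(u\log N)}$. The initial SNR is therefore of order $\sqrt{N/\log N}$, and the lifetime is of order $N/\log N$.

That model does not address molecular turnover. As its authors point out, a leak in any variable that is faster than the inverse of the longest timescale limits the lifetime. If each variable of the linear chain is erased with a fixed probability $p$ per step, the mean response acquires a factor $1-p$ per step, and the lifetime falls to $O(\log N)$.

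The standard remedy is a bistable assembly, whose stability grows exponentially with the number of its molecules (Crick, 1984; Bialek, 2000; Miller et al., 2005). Holding one bit for a time of order $N$ then takes of order $\log N$ molecules. Protecting every bit of the chain in this way takes of order $\log^2 N\,\log\log N$ molecules. The costs of the two problems multiply.

Here we prove that both problems can be solved with $O(\log N)$ short-lived components in total, the order needed to hold a single bit. The components are binary, they are updated together once per stored memory, and they fail independently at a constant rate. As in the classical theory of unreliable automata, only the delivery of the input and the final majority readout are exact. The resulting synapse also removes the logarithmic losses from the initial SNR and from the lifetime, and its lifetime approaches the best possible constant for binary efficacies. The price is a much less regular network of interactions than a chain.

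\section*{The memory benchmark}

We use the ideal observer benchmark of Benna and Fusi. At each time $t=1,2,\dots$ a synapse receives a request $x_t=\pm1$ for potentiation or depression. The requests are independent fair signs.

A \emph{switch network} consists of $n$ binary variables. Each has a fixed Boolean rule that gives its value at time $t$ from $x_t$ and from the values of at most $\Delta$ switches at time $t-1$. We call $\Delta$ the fan-in. The efficacy $w_t=\pm1$ is the majority value at time $t$ in a fixed pool containing an odd number of switches. This readout has no memory and does not feed back.

\emph{Failures at rate $p$} are defined as follows. Each switch fails at each time with probability at most $p$. These events are independent of each other and of the requests. A switch that does not fail follows its rule. A switch that fails takes an arbitrary value, which may be chosen with knowledge of all requests and all failures. Erasure, random flips and biased leaks are special cases. Every switch is subject to failure, including those that correct errors or keep time.

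The signal of the memory of age $u$, and its SNR in a population of $N$ independent copies of the synapse, are
\begin{equation}\label{snr}
\Sig_t(u)=\E[w_t\,x_{t-u}],\qquad
\SNR_t(u)=\frac{\sqrt N\,\Sig_t(u)}{\sqrt{1-\Sig_t(u)^2}}\ .
\end{equation}
The memory lifetime is the largest $U$ such that $\SNR_t(u)\ge1$ for all $0\le u<U$.

\section*{Constructing the synaptic model}

Let $T$ be the intended lifetime and $K=\lceil\log_2T\rceil$. We first need an error-free rule that uses only $O(K)$ bits. Its main element is a \emph{carry chain}, in which each level is empty or holds a token with a sign. Inputs enter the lowest level as tokens. When two tokens meet they annihilate if they disagree, and they move up as one token if they agree. Level $k$ retains information about inputs of age roughly $4^k$, so a weighted vote among the levels shapes the forgetting curve (Methods \ref{chain}). A separate majority over slightly more than the last $T$ requests supplies the optimal lifetime (Methods \ref{rule}).

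We cannot afford to protect these bits one at a time. We place most of them together in a \emph{store}, an error-correcting code of constant rate that is repaired locally at every step. A symmetry of the code moves any coordinate to a fixed port, where it can be observed repeatedly. Reading or writing one bit is slow, and takes a number of steps polynomial in $K$ (Methods \ref{store}).

Requests arrive at every step, however, and the efficacy has to respond at once. A fast \emph{controller} therefore handles recent requests and passes their sums to the store in batches. The controller has only $O(\log K)$ bits. This is so few that $O(K)$ switches can hold every parity of each of its registers. In that representation a logical step and its error correction fit into one update of bounded fan-in (Methods \ref{controller} and \ref{switches}).

Finally, any finite network will occasionally be overwhelmed by failures, and it must recover in order to have a useful steady state. A \emph{watchdog} restarts the synapse after a depression followed by $4K$ potentiations. Such runs are too rare to disturb the memories, but much more frequent than breakdowns of the error correction. The watchdog is itself overwritten by every depression, so it also recovers from any state.

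\section*{Scaling properties and robustness}

\begin{theorem}\label{main}
Fix $0\le p<1/2$ and $0<\eta<1/2$. There are positive constants $c,C,\Delta,T_0$, depending only on $p$ and $\eta$, with the following property. Let $T\ge T_0$ be an integer, and let $f(0)\ge f(1)\ge\dots\ge f(T-1)\ge0$ satisfy $\sum_u f(u)^2\le1$. Then there is a switch network with at most $C\log T$ switches and fan-in at most $\Delta$ such that, under any failures at rate $p$,
\begin{equation}\label{bound}
\Sig_t(u)\ \ge\ \max\left\{c\,f(u),\ (1-\eta)\sqrt{\frac{2}{\pi T}}\right\}
\qquad\text{for all }0\le u<T .
\end{equation}
This holds for all $t\ge T$ from a designated start state, and for all $t\ge T^5$ from every initial state.
\end{theorem}

If the failures follow a fixed memoryless law, the synapse is a finite Markov chain, and the last statement gives eqn.~(\ref{bound}) in every stationary distribution. To compare with earlier models, take
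\[
T=\Big\lfloor(1-\eta)^2\,\frac{2N}{\pi}\Big\rfloor,\qquad
f(u)=\frac12\,\mathbf 1_{u=0}+\frac1{2\sqrt{(u+1)(1+\ln T)}}\ .
\]
The triangle inequality gives $\sum f^2\le1$, and eqns.~(\ref{snr}) and (\ref{bound}) give the following.

\begin{corollary}
For fixed $p<1/2$ and $\eta$, and for large $N$, one network of $O(\log N)$ switches achieves all of the following at the times specified in Theorem \ref{main}: an initial SNR of at least $\frac c2\sqrt N$; an SNR of at least $\frac c2\sqrt{N/((u+1)(1+\ln N))}$ at every age $u<T$; and a lifetime of at least $T\ge(1-2\eta)\,2N/\pi$.
\end{corollary}

\begin{table}[h]
\centering
\begin{tabular}{|l|c|c|}
\hline
 & {\bf Benna and Fusi} & {\bf This model}\\ \hline
Number of variables & $O(\log N)$ & $O(\log N)$\\ \hline
Levels per variable & $O(\sqrt{\log N})$ & $2$\\ \hline
Tolerated damage per step & leak $O(\log N/N)$ & any fixed failure rate $p<1/2$\\ \hline
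Initial SNR & $\Theta(\sqrt{N/\log N})$ & $\Omega(\sqrt N)$\\ \hline
Memory lifetime & $\Theta(N/\log N)$ & $\ge(1-2\eta)\,2N/\pi$\\ \hline
Interactions & nearest neighbors & bounded fan-in, nonlocal\\ \hline
Input and readout & one variable & all switches; majority of a pool\\ \hline
\end{tabular}
\caption{The two models on the same benchmark.}
\end{table}

\section*{Discussion}

\subsection*{Optimality of the model}

Three elementary bounds show that little is left to gain (Methods \ref{upper}).

\begin{theorem}\label{opt}
{\rm(a)} Every synapse with efficacy $\pm1$, however complex and reliable, satisfies $\sum_u\Sig_t(u)^2\le1$.
{\rm(b)} The lifetime of $N$ independent copies of such a synapse is at most $(1+o(1))\,2N/\pi$.
{\rm(c)} Suppose that a network starts from a fixed state, and that each of its $n$ switches is independently set to zero with probability $p\in(0,1)$ at each step. If the lifetime is at least $U$, then, whatever the fan-in,
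\[
n\ \ge\ \frac{\ln\big(2U/\ln(N+1)\big)}{\ln(1/p)}\ .
\]
\end{theorem}

By (a), Theorem \ref{main} matches up to a constant factor, at all ages below $T$, every nonincreasing curve of any binary synapse with perfect components. By (b), the constant $2/\pi$ cannot be improved. By (c), a lifetime linear in $N$ requires $\Omega(\log N)$ switches at any fixed positive failure rate.

\subsection*{Relation to earlier work}

With perfect components, the two logarithmic losses can be removed by mixing the Benna--Fusi population with fast binary synapses and with bounded random walks of range $\sqrt N$ (see Fusi and Abbott, 2007). The substance of Theorem \ref{main} is that this performance survives constant-rate failures with no increase in the order of the number of variables. Wang et al.\ (2026) obtain inverse square root recall from logarithmically many majority bits. Their bits are reliable, and their readout depends on the age of the memory. Our error-free rule also uses block majorities, together with block sums of the kind familiar from sliding-window algorithms (Datar et al., 2002). Passing on agreeing pairs is a step in the extraction procedure of Peres (1992).

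The error correction draws on the theory begun by von Neumann (1956). Static storage with constant redundancy is due to Taylor (1968) and Kuznetsov (1973); see also Chilappagari and Vasi\'c (2007). Schemes for computing on efficiently encoded data include those of Spielman (1996), G\'acs (2001), Romashchenko (2006), who used locally decodable codes, and Anshu et al.\ (2026). These schemes allow the computation to be slowed down, which is not possible when a request arrives at every step. Krishna and Z\'emor (2025) prove that high rate, large distance and fast encoded gates are in conflict. We avoid the conflict by using a code of high rate only for slow variables.

The store uses the expander codes of Sipser and Spielman (1996) with the decoder of Z\'emor (2001). Symmetric codes of this kind were studied by Kaufman and Lubotzky (2012). The controller uses the self-correction of linear functions (Blum et al., 1993). Tracing an error backwards to the failures that caused it is a method of Toom (1980).

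\subsection*{Limitations}

The model establishes what is possible, and we do not propose it as a biochemical mechanism. The constants $C$, $\Delta$ and $T_0$ are very large and $c$ is small, so we claim no advantage at biological values of $N$. At intermediate ages the Corollary matches the Benna--Fusi curve only up to a constant. Theorem \ref{main} bounds the forgetting curve from below and does not fix its exact shape.

Updates are synchronous. The total number of interactions is $O(\log N)$, but they have no spatial locality, and one switch may be read by many others. The failure events must be independent, although the resulting values need not be. We also retain the assumptions of balanced uncorrelated memories and of an ideal observer.

\renewcommand\thesection{M}
\setcounter{subsection}{0}
\section*{Methods}

Throughout, $T$ is large, and implied constants may depend on $p$ and $\eta$ but not on $T$ or $f$. We set $\sign(0)=1$. For a sum $X$ of $k$ independent fair signs, let $\beta_k=\E|X|/k$. By symmetry this is the correlation of $\sign(X)$ with each summand. H\"older's inequality and $\E X^4\le3k^2$ give $\beta_k\ge1/\sqrt{3k}$, and the central limit theorem gives $\beta_k\sqrt k\to\sqrt{2/\pi}$.

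\subsection{Limits on memory performance}\label{upper}

\begin{proof}[Proof of Theorem \ref{opt}]
Part (a) is Bessel's inequality for the orthonormal variables $x_{t-u}$. An SNR of at least one means $\Sig_t(u)\ge(N+1)^{-1/2}$. If this holds for all $u<U$, then
\[
U(N+1)^{-1/2}\le\E\Big[w_t\sum_{u<U}x_{t-u}\Big]\le U\beta_U ,
\]
which gives (b). For (c), condition on the failures. If all switches fail together at some time in $[t-u,t]$, then $w_t$ is independent of $x_{t-u}$. Hence $(N+1)^{-1/2}\le\Sig_t(U-1)\le(1-p^n)^U\le\exp(-p^nU)$, which rearranges to (c).
\end{proof}

\subsection{Weighted votes and the carry chain}\label{chain}

\paragraph{Weighted votes}
Let $a_1,\dots,a_M\ge0$ satisfy $\sum a_i^2\le1$. Put $q_i=\lceil a_i\sqrt M\rceil$, and let $Q=2^\nu$ be the least power of two with $Q\ge16\sqrt M$. Since $\sum q_i\le2M$, these weights can be written in unary with $O(M)$ bits. The \emph{vote} of signs $(z_i)_{i\in I}$, for $I\subseteq\{1,\dots,M\}$, with \emph{dither} signs $\xi_0,\dots,\xi_{\nu-1}$, is
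\[
v=\sign\Big(2\sum_{i\in I}q_iz_i+\sum_{j<\nu}2^j\xi_j\Big).
\]

\begin{lemma}\label{vote}
If all these signs are independent and fair, then $\E[vz_i]\ge a_i/32$ for $i\in I$, and $\E[v\xi_j]\ge0$.
\end{lemma}

\begin{proof}
The second claim holds because $v$ is nondecreasing in each sign. The dither term is uniform on the odd integers in $(-Q,Q)$. Thus $\E[v\mid z]=\varphi(\sum q_iz_i)$, where $\varphi(y)$ is $2y/Q$ clipped to $[-1,1]$. Let $Y=\sum_{k\in I\setminus\{i\}}q_kz_k$. Since $\|q\|_2\le2\sqrt M\le Q/8$, we have $q_i\le Q/8$ and $\Pr(|Y|>3Q/8)\le1/9$. Therefore
\[
\E[vz_i]=\tfrac12\,\E[\varphi(Y+q_i)-\varphi(Y-q_i)]\ge\frac89\cdot\frac{2q_i}{Q}\ge\frac{a_i}{32},
\]
where we used $Q<32\sqrt M$.
\end{proof}

\paragraph{The chain}
The chain has levels $0,\dots,m$. At step $i$ a token of sign $y_i$ enters level $0$. A token that enters an empty level stays there. A token that enters an occupied level has an \emph{encounter}, which empties that level. If the two signs disagree, both tokens vanish. If they agree, one merged token of that sign enters the next level in the same step. A token that leaves level $m$ is discarded.

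Let $g\ge0$ be nonincreasing on $\{0,1,\dots\}$ with $\sum g^2\le1$. Give level $k$ the weight
\[
a_k=\tfrac15\,2^k\,g(\lfloor4^{k-2}\rfloor).
\]
For $k\ge3$ we have $4^kg(4^{k-2})^2\le\frac{64}3\sum_{4^{k-3}<u\le4^{k-2}}g(u)^2$. The levels $k\le2$ contribute $5g(0)^2+16g(1)^2$ to $25\sum a_k^2$. Hence $\sum a_k^2\le1$.

\begin{lemma}\label{carry}
Start from the empty chain, with independent fair $y_1,y_2,\dots$. Let $v$ be the vote of the occupied levels after step $i$, with independent fair dither. Then $\E[vy_s]\ge0$ for all $s\le i$, and $\E[vy_s]\ge g(i-s)/640$ if $0\le i-s\le4^{m-1}$.
\end{lemma}

\begin{proof}
Extend the chain to infinitely many levels and run it forever. This does not change $v$. Each token consists of inputs of equal sign. The outcomes of past encounters fix the relative signs within each present token and within each vanished pair, and nothing else. By induction, each new outcome is a fair coin given the earlier ones, and these groups of inputs have independent fair overall signs given the outcomes.

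We may therefore generate the outcomes from independent fair bits $c_{k,r}$, with $c_{k,r}=1$ if the $r$th encounter at level $k$ is an agreement. The times of arrivals and encounters at level $k$, and the inputs involved, are determined by the bits of lower levels.

Let $\pi_k$ be the probability that $y_s$ belongs to the token at level $k$ after step $i$. Conditioning on the outcomes up to step $i$ and applying Lemma \ref{vote},
\begin{equation}\label{levels}
\E[vy_s]\ge\frac1{32}\sum_{k\le m}\pi_ka_k\ge0 .
\end{equation}
Let $e_k$ be the probability that the token containing $y_s$ has entered level $k$ by step $i$. Then $e_0=1$ and $e_{k+1}=(e_k-\pi_k)/2$. Put $u=i-s$, and let $j\ge0$ be least with $4^j\ge u$, so that $j+1\le m$. Telescoping gives
\begin{equation}\label{tele}
\sum_{k\le j+1}2^k\pi_k=1-2^{j+2}e_{j+2}.
\end{equation}

The token eventually enters level $j+1$ with probability $2^{-j-1}$. Condition on this event. If the token comes from encounter $r$ at level $j$, it is arrival number $1+\sum_{r'<r}c_{j,r'}$ at level $j+1$. It finds the level occupied exactly when this number is even, which has probability at most $1/2$. Otherwise it waits for the next arrival. Levels $0,\dots,j$ are empty just after each arrival at level $j+1$, so the inputs between two arrivals sum to $\pm2^{j+1}$. By the strong Markov property and Kolmogorov's maximal inequality, the next arrival comes within $u$ steps with probability at most $u/4^{j+1}\le1/4$.

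It follows that $e_{j+2}\le2^{-j-1}\cdot\frac34\cdot\frac12$, so the sum in eqn.~(\ref{tele}) is at least $1/4$. For $k\le j+1$ we have $\lfloor4^{k-2}\rfloor\le u$, and hence $a_k\ge2^kg(u)/5$. Substituting in eqn.~(\ref{levels}) completes the proof.
\end{proof}

\subsection{The error-free rule}\label{rule}

Extend $f$ by zero and put $F(u)=\frac12f(u)+\frac1{4(u+1)}$. This function is nonincreasing and $\sum F^2\le1$. Let $A$ be a constant, to be fixed in Section \ref{controller}. Set $R_0=T$. For $j=0,1,2,3$, let $B_j$ be the least odd integer with $B_j\ge(\log_2R_j)^A$, and set $R_{j+1}=2B_j$. All these numbers tend to infinity with $T$, and
\begin{equation}\label{sizes}
R_1=O(K^A),\qquad R_4=O\big((\log\log\log K)^A\big).
\end{equation}
The rule has six modules. Each has an output $\pm1$, which is $+1$ until it is first computed.

\paragraph{The window}
This module outputs the vote of the last $R_4$ requests, with weight $F(u)$ for age $u$. The preceding $\nu$ requests serve as dither. By Lemma \ref{vote}, its signal is nonnegative at all ages and at least $F(u)/32$ for $u<R_4$.

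\paragraph{Four bands}
Band $j$ cuts the requests into batches of length $B=B_j$. Let $y_i$ be the majority of batch $i$. The $y_i$ drive a carry chain with $m=\lceil\log_4R_j\rceil+1$ and $g(u)=\sqrt B\,F((u+1)B)$. Monotonicity of $F$ gives $\sum g^2\le1$. The vote after step $i$ uses the first $\nu$ requests of batch $i+1$ as dither, with $\nu$ determined by the number of levels. It is the output at times $(i+1)B\le t<(i+2)B$. This leaves a whole batch for computing it.

If $x_s$ lies in batch $i'\le i$, its conditional mean given $y_1,\dots,y_i$ and the dither is $\beta_By_{i'}$. If $t-s\ge2B$, then $i'\le i$ and $(i-i'+1)B\le t-s$. Lemmas \ref{vote} and \ref{carry} show that the signal of the band is nonnegative at all ages, and is at least
\[
\beta_B\sqrt B\,F(u)/640\ge F(u)/1200\qquad\text{for }R_{j+1}\le u<R_j .
\]

\paragraph{The long majority}
This module uses the batches and the output schedule of band $0$. It groups the batches into blocks of $\Lambda=B_0\lfloor\eta T/(4B_0)\rfloor$ requests. It keeps the exact sums of the current incomplete block and of the last $\lceil T/\Lambda\rceil$ complete blocks, or of all blocks if there are fewer. Its output is the sign of their total. This takes $O(K)$ bits. The total involves at most $(1+\eta/2)T$ requests, including all those with ages in $[2B_0,T)$. The signal is nonnegative at all ages, and once $t\ge T/2$ it is at least $(1-\eta/4-o(1))\sqrt{2/(\pi T)}$ for those requests.

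\paragraph{Combining the modules}
Fix $b$ with $6\cdot2^{-b}\le\eta/4$. The $b$ products $x_tx_{t-1},\dots,x_tx_{t-b}$ select the efficacy $w^*_t$. If they all equal $+1$, then $w^*_t=x_t$. Five other patterns select the outputs of the window and the four bands at time $t-b-1$. Every remaining pattern selects the output of the long majority at time $t-b-1$.

\begin{lemma}\label{ideal}
Start the rule at time $0$. Fix $x_1,\dots,x_{t_0}$ arbitrarily, and let the later requests be independent and fair. Suppose that $t_0=0$ and $t\ge T$, or that $t\ge t_0+T^3$. Then for $0\le u<T$,
\[
\E[w^*_tx_{t-u}]\ge\max\Big\{\frac{2^{-b}}{1200}F(u),\ \Big(1-\frac{2\eta}3\Big)\sqrt{\frac2{\pi T}}\Big\}-O(1/T).
\]
\end{lemma}

\begin{proof}
First let $t_0=0$. Negating the last $b+1$ requests preserves the pattern and the delayed outputs. So the signal is exactly $2^{-b}$ for $u\le b$. For $u>b$ it is the average, over the patterns, of the module signals at age $u-b-1$. These signals are nonnegative, and the ranges of the window and the bands cover $[0,T)$. This gives the first bound. The long majority is selected with probability at least $1-\eta/4$, which gives the second bound for $u\ge2B_0+b+1$. For smaller $u$ the first bound is $\Omega(K^{-A})$ and exceeds the second.

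Now let $t\ge t_0+T^3$. The outputs of the window and the long majority involve only requests after time $t-2T$, so only the bands need attention. In a chain, let $z_k\in\{0,\pm1\}$ be the content of level $k$. The quantity $\sum_{k\le m}2^kz_k$ is less than $2^{m+1}$ in absolute value, and it changes by $y_i$ at each step until a token is discarded. So a token is discarded no later than the step at which the sum of the fresh $y_i$ reaches $\pm2^{m+2}$. That takes $4^{m+2}=O(T)$ batches in expectation. When a token is discarded, the whole chain is empty.

By Markov's inequality, with probability $1-O(B_0/T^2)$ the chain is emptied by a batch lying between $t_0$ and $t-2T$. Condition on the requests up to the end of the first such batch. The bounds for an initially empty chain then apply. The exceptional event changes the signal by $O(1/T)$.
\end{proof}

\subsection{The slow store}\label{store}

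\paragraph{The code}
Let $\Gamma$ be the kernel of $SL_3(\mathbb Z)\to SL_3(\mathbb Z/3)$. Its reduction $G$ modulo $3^k$ consists of all matrices of determinant one that are congruent to the identity modulo $3$, and has odd order $3^{8(k-1)}$. Because $\Gamma$ has Kazhdan's property (T), the Cayley graphs of these groups with respect to a fixed finite generating set of $\Gamma$ have a uniform spectral gap (Margulis, 1973; Lubotzky, 1994).

Put $\epsilon=1/100$ and $\lambda=\epsilon^{3/2}/4$. By adding copies of the identity and taking a power, we obtain a symmetric multiset $\Sigma$ of $D$ elements of $\Gamma$ for which all nontrivial normalized eigenvalues of these graphs are at most $\lambda$ in absolute value. Their diameters are $O(\log|G|)$. We take the absolute constant $D$ large enough that the Gilbert--Varshamov bound gives a binary linear code $\mathcal C_0$ of length $D$, codimension at most $D/5$ and distance greater than $2\epsilon D$. We choose the least $k$ for which $|G|$ exceeds both $K$ and the number of bits to be stored. Then $|G|=\Theta(K)$.

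Form a bipartite graph on two copies of $G$, with an edge $(\gamma,\sigma)$ from the left vertex $\gamma$ to the right vertex $\gamma\sigma$ for each $\sigma\in\Sigma$. Let $\mathcal C\subseteq\F_2^{G\times\Sigma}$ consist of the words whose $D$ bits at each vertex, indexed by $\sigma$, lie in $\mathcal C_0$. The translations $(\theta\omega)(\gamma,\sigma)=\omega(\theta^{-1}\gamma,\sigma)$, for $\theta\in G$, preserve $\mathcal C$ and the standard bilinear form.

One round of \emph{repair} replaces the bits at each left vertex by a nearest word of $\mathcal C_0$, and then does the same at each right vertex. Each resulting bit depends on at most $D^2$ bits. For a set $E$ of edges, let $V$ be the set of left vertices with more than $\epsilon D$ edges in $E$. Let $V'$ be the set of right vertices with more than $\epsilon D$ edges to $V$, and let $\mathcal D(E)$ be the set of edges at $V'$.

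\begin{lemma}\label{repair}
If a word differs from a codeword only on $E$, then after repair it differs from that codeword only on $\mathcal D(E)$. Whether an edge lies in $\mathcal D(E)$ depends only on the part of $E$ read in repairing that edge. If $|E|\le\epsilon^2D|G|/2$, then $|\mathcal D(E)|\le|E|/4$.
\end{lemma}

\begin{proof}
The first two claims follow from the distance of $\mathcal C_0$ and the definitions. For the third, $|V|\le|E|/(\epsilon D)\le\epsilon|G|/2$. The expander mixing lemma gives
\[
\epsilon D|V'|\le D|V||V'|/|G|+\lambda D\sqrt{|V||V'|},
\]
so $|V'|\le(2\lambda/\epsilon)^2|V|$. Hence $|\mathcal D(E)|=D|V'|\le4\lambda^2|E|/\epsilon^3=|E|/4$.
\end{proof}

\begin{lemma}\label{dual}
There are $\psi,\chi\in\mathcal C$ such that $\langle\gamma\psi,\chi\rangle$ equals $1$ for $\gamma=1$ and $0$ for every other $\gamma\in G$.
\end{lemma}

\begin{proof}
The algebra $\mathcal A=\F_2[G]$ is semisimple by Maschke's theorem, since $|G|$ is odd. The parity checks of $\mathcal C$ are the translates of $D'\le2D/5$ fixed checks. Thus $\mathcal C$ is the kernel of a module map $\mathcal A^D\to\mathcal A^{D'}$, and $\mathcal C^\perp$ is a quotient of $\mathcal A^{D'}$. Write $\mathcal C=(\mathcal C\cap\mathcal C^\perp)\oplus\mathcal C'$ as modules. A simple module of multiplicity $\mu$ in $\mathcal A$ has multiplicity at least $(D-2D')\mu\ge\mu$ in $\mathcal C'$. So $\mathcal C'$ contains a free module $\mathcal A\psi$, with basis $(\gamma\psi)_{\gamma\in G}$. Since $\mathcal A\psi\cap\mathcal C^\perp=0$, every linear functional on $\mathcal A\psi$ is given by pairing with some element of $\mathcal C$. Choose $\chi$ to represent the required functional.
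\end{proof}

\paragraph{Reading and writing}
Data bits $(\alpha_\gamma)_{\gamma\in G}$ are encoded as $\omega=\sum\alpha_\gamma\,\gamma\psi$, so that $\alpha_\gamma=\langle\omega,\gamma\chi\rangle$. The store has two blocks, which hold $\theta\omega$ and $\theta\chi$. The controller keeps track of $\theta\in G$. The available commands are to idle, to translate both blocks by some $\sigma\in\Sigma$, and to add $\psi$ to the first block. Each command takes codewords to codewords. The \emph{port} consists of the $2D$ coordinates $(1,\sigma)$ of the two blocks.

An element of $G$ is a matrix of $O(\log K)$ bits. By searching through the words in $\Sigma$ of length $O(\log K)$, a Turing machine can bring $\theta$ to any desired value in space $O(\log K)$ and time $K^{O(1)}$. When $\theta=\gamma^{-1}$, adding $\psi$ flips $\alpha_\gamma$, and the port shows $\omega(\gamma,\cdot)$ and $\chi(\gamma,\cdot)$. To \emph{observe} a coordinate at the port, the machine idles the store for $J=20K+1$ consecutive steps and takes the majority of the values it sees. To read $\alpha_\gamma$, it accumulates $\langle\omega,\gamma\chi\rangle$ term by term. Reading or writing a data bit thus takes space $O(\log K)$ and time $K^{O(1)}$, with an absolute exponent.

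\subsection{The fast controller}\label{controller}

Let $n_0=2^\ell$ be the least power of two with $n_0\ge20K$. An \emph{affine controller} has $O(1)$ registers in $\F_2^\ell$, and hence $O(\log K)$ bits of state. At each step it evaluates $O(1)$ fixed linear forms of its state. Their values, together with $O(1)$ input bits, select an affine map, which is applied to the state. The forms, the maps and the start state may depend on $T$ and $f$. The inputs will be $x_t$ and the port.

Such a controller can run any fixed number of the following devices in parallel, without slowdown. It can also copy or reset their contents in one step.

\begin{enumerate}
\item \emph{An automaton with $O(\log K)$ states.} Represent the states by unit vectors. The transition for a given input is then linear, and so is a binary output.
\item \emph{A Turing machine with a fixed finite control and binary tapes of length $O(\log K)$.} Store each tape cyclically, relative to its head. The linear forms are the control bits and the scanned bits. Writing and moving are affine maps.
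\item \emph{A counter modulo $H\le K^{O(1)}$ that signals every $H$th increment.} Take a maximal-length linear feedback shift register with $h=O(\log K)$ bits, where $2^h-1>H$. It cycles through all nonzero states. Start it $H$ increments before the all-ones state. An automaton of the first kind, driven by the feedback bit, records the number of consecutive ones at the incoming end. An increment is the $H$th exactly when this number is $h-1$ and the feedback bit is $1$. In that case the counter signals and returns to its start state.
\end{enumerate}

We now implement the rule of Section \ref{rule}. The selection of $w^*_t$ and the delay by $b+1$ steps need $O(1)$ states, and we make $w^*_t$ one coordinate of the state at time $t$. The window is an automaton with $2^{O(R_4)}$ states, which is $O(\log K)$ by eqn.~(\ref{sizes}).

Each band has a counter that marks the ends of batches, and a short register that records the dither. Two more counters count the positive requests of the batch in base $\lceil\sqrt{B_j+1}\,\rceil$. At the end of the batch they are copied to the tape of a Turing machine and restarted. The machine recovers the two digits by running the shift register from its start state until it finds a match. This gives the exact batch sum in $\sqrt{B_j}\,(\log B_j)^{O(1)}=o(B_j)$ steps.

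The machine then updates the chain and computes the vote. The levels and the unary weights take $O(\log R_j)$ bits. For $j\ge1$ this is $O(\log K)$, so they fit on its tapes. Band $0$ and the long majority share one machine, which keeps their $O(K)$ bits in the store and works on them one bit at a time. In all cases this part takes $(\log R_j)^{O(1)}$ steps for large $T$, with an exponent that does not depend on $A$. We fix $A$ larger than that exponent. Every output is then ready by the end of the following batch, as the rule requires.

\paragraph{The watchdog}
Let $L=4K$. The watchdog is a separate affine controller whose only input is $x_t$. When $x_t=-1$ it returns to its start state. Otherwise it counts, and at the $L$th increment it raises an alarm bit for one step and stops counting. If the alarm is raised at time $t-1$, the main controller and the store take their start values at time $t$. Accordingly, we say that a \emph{restart} occurs at time $t$ if
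\[
x_{t-L-1}=-1,\qquad x_{t-L}=\dots=x_{t-1}=+1 .
\]

\subsection{From logical variables to switches}\label{switches}

A register $a\in\F_2^\ell$ of the controller or of the watchdog is represented by $n_0$ switches. Switch $z\in\F_2^\ell$ is meant to hold $\langle a,z\rangle$. The store has one switch for each coordinate of its two blocks. The output pool has $n_0+1$ switches, each meant to hold $w^*_t$. There are $n=O(n_0)=O(K)$ switches in all.

A \emph{probe} for $\langle a,y\rangle$ consists of $11$ pairs of switches $(z_i,z_i+y)$ of that register. It returns the majority of the $11$ sums modulo two. A set $E$ of switches \emph{spoils} the probe if at least $6$ of the pairs meet $E$. A probe that is not spoiled by the set of incorrect switches returns $\langle a,y\rangle$.

The next value of a register switch or pool switch is one of $O(1)$ affine forms of the logical state. The choice among them depends on $O(1)$ linear forms and on the input bits. The switch evaluates all these forms with $O(1)$ probes of its own. It reads $x_t$ directly, and also the port if it is not in the watchdog. A store switch finds the command with its own probes. It then computes its coordinate of the word obtained by repairing the block and applying the command. All these rules have fan-in bounded by a constant $\Delta_0$.

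Watchdog switches read only watchdog switches, and take their start values whenever $x_t=-1$. Every other switch also probes the alarm bit. If that probe returns $1$, the switch takes its start value regardless of what else it reads.

\begin{lemma}\label{probes}
There are a constant $\delta>0$ and a choice of all the probes such that every set $E$ of at most $\delta n_0$ switches spoils at most $|E|/4$ probes.
\end{lemma}

\begin{proof}
Let $C_1n_0$ bound both the number of switches and the number of probes. Choose all the $z_i$ independently and uniformly. A fixed set of size $k\ge1$ spoils each probe independently, with probability at most $\binom{11}6(2k/n_0)^6\le(8k/n_0)^6$. Put $h=\lceil k/4\rceil$. The probability that some set of size $k$ spoils at least $h$ probes is at most
\[
\left[\Big(\frac{3C_1n_0}k\Big)^4\cdot\frac{12C_1n_0}k\cdot\Big(\frac{8k}{n_0}\Big)^6\right]^h=\Big(\frac{C_2k}{n_0}\Big)^h
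\]
for a constant $C_2$. If $C_2\delta\le3^{-4}$, this is at most $3^{-k}$ for $k\le\delta n_0$. The sum over $k\ge1$ is less than one.
\end{proof}

Fix such probes, and put $p'=(p+1/2)/2<1/2$. We decrease the constant $\delta$ so that
\begin{equation}\label{delta}
\delta n_0\le\epsilon^2D|G|/2,\qquad(1-p')(1-2\delta)>1/2 .
\end{equation}

\subsection{Why errors do not accumulate}\label{errors}

Fix the requests. Suppose that a restart occurs at time $t_2$, and put $t_1=t_2-L-1$. We define the \emph{logical state} of the watchdog from time $t_1$ on, and that of the controller and the store from time $t_2$ on. Each begins at its start value and follows the exact logical rules. The one exception is that the controller receives as input the \emph{actual} values of the port switches, right or wrong. All controller switches read the same port, so this defines a single trajectory, along which the store always holds codewords. If the network begins in its designated start state, we may also take $t_1=t_2=0$, with the convention $x_0=-1$.

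Let $E_s$ be the set of switches whose logical value at time $s$ is defined and differs from their actual value. Let $\Phi_s$ be the set of switches that fail at time $s$. Then $E_{t_1}\subseteq\Phi_{t_1}$.

\begin{lemma}\label{sim}
There is a constant $p_0>0$ such that the following holds for failures at rate $p_0$ and $t_2\le t\le t_1+T^5$. With probability $1-O(1/T)$, whatever values the failed switches take, $|E_t|\le\delta n_0$, $|\Phi_t|\le\delta n_0/2$, and the logical efficacy at time $t$ equals that of the error-free rule run from the last restart (or from the designated start, if there has been none).
\end{lemma}

\begin{proof}
\emph{Contraction.} Let $\In(X)$ be the set of switches read by members of $X$. We claim that if $s\ge t_1$ and $|E_s|\le\delta n_0$, then
\begin{equation}\label{contract}
|X|\le\tfrac12\,|E_s\cap\In(X)|\qquad\text{for every }X\subseteq E_{s+1}\setminus\Phi_{s+1}.
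\end{equation}
Put $E'=E_s\cap\In(X)$. By Lemma \ref{probes}, at most $|E'|/4$ members of $X$ have a probe spoiled by $E'$. Any other member of $X$ has no probe spoiled by $E_s$. Such a switch finds the alarm correctly if it probes it, so it cannot be wrong because of a restart, including the one at $t_2$. It cannot be a register or pool switch, since those compute their logical values when their probes are correct. It is therefore a store switch that applies the correct command to a wrongly repaired coordinate. The command permutes coordinates and adds a constant. By Lemma \ref{repair}, applied to the part of $E'$ in each block, there are at most $|E'|/4$ such switches. This proves eqn.~(\ref{contract}).

\emph{The number of errors.} For small $p_0$,
\[
\Pr(|\Phi_s|>\delta n_0/2)\le2^np_0^{\delta n_0/2}\le2^{-n_0}\le T^{-20}.
\]
Let $\Omega$ be the event that $|\Phi_s|\le\delta n_0/2$ for all $t_1\le s\le t$. On $\Omega$, induction with eqn.~(\ref{contract}) gives $|E_s|\le\delta n_0$ throughout this interval.

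\emph{Errors at the port.} We must also exclude errors that persist at one place. Call a point $(v,s)$ wrong if $v\in E_s$, and failed if $v\in\Phi_s$. Fix a set $Z$ of points with times in $[t_2,t]$. Suppose that $\Omega$ holds and that all points of $Z$ are wrong. Let $W$ be the smallest set that contains $Z$ and has the following property: if $(v,s+1)\in W$ has not failed, then $W$ contains every wrong point $(v',s)$ with $v'\in\In(\{v\})$.

All points of $W$ are wrong, so those at time $t_1$ have failed. By eqn.~(\ref{contract}), the number of unfailed points of $W$ at time $s+1$ is at most half the number of points of $W$ at time $s$. Summing over $s$, at least half of the points of $W$ have failed.

Every point of $W$ is reached from $Z$ by following dependencies backwards inside $W$. We can specify $W$ by exploring it from $Z$ in a fixed order, recording for each point which of its at most $\Delta_0$ predecessors lie in $W$. So there are at most $2^{\Delta_0k}$ candidates of size $k$. For each candidate, the probability that at least half of its points fail is at most $2^kp_0^{k/2}$. If $2^{\Delta_0+1}\sqrt{p_0}\le1/16$, then
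\[
\Pr(\Omega\text{ holds and all of }Z\text{ is wrong})\le\sum_{k\ge|Z|}16^{-k}\le2\cdot16^{-|Z|}.
\]

Fix a port switch and $J$ consecutive times. The probability that $\Omega$ holds and the switch is wrong at a majority of these times is at most $2^J\cdot2\cdot16^{-(J+1)/2}\le2^{-J}\le T^{-20}$. Take a union bound over the $2D$ port switches and the $O(T^5)$ intervals. With probability $1-O(1/T)$, the event $\Omega$ holds and every observation of the port is correct. The logical controller then carries out the error-free rule.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\paragraph{Small failure rates}
Suppose first that the failure rate is $p_0$. Since $\delta<1/4$ by eqn.~(\ref{delta}), the majority of the pool equals the logical efficacy on the event of Lemma \ref{sim}.

Let the initial state be arbitrary, let $t\ge T^5$, and put $t_0=t-T^3$. The interval $(t-T^5,t_0)$ contains at least $T^5/(2L+2)$ disjoint stretches of $L+1$ requests. Each causes a restart with probability $2^{-L-1}\ge1/(32T^4)$, independently. So with probability $1-O(1/T)$ one of them does, and Lemma \ref{sim} applies. The probability of a restart in $(t_0,t]$ is at most $T^32^{-L}\le1/T$.

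Let $w^\circ_t$ be the efficacy of the error-free rule run from the last restart at or before $t_0$, with later restarts ignored. If there is no such restart, run it from time $0$. We have shown that $\Pr(w_t\ne w^\circ_t)=O(1/T)$. The starting time of this run is determined by $x_1,\dots,x_{t_0}$, so Lemma \ref{ideal} applies conditionally on these requests. Hence
\[
\Sig_t(u)\ge\max\Big\{\frac{2^{-b}}{2400}f(u),\ \Big(1-\frac{2\eta}3\Big)\sqrt{\frac2{\pi T}}\Big\}-O(1/T).
\]
The maximum is $\Omega(T^{-1/2})$, so the error term changes it by a factor $1-o(1)$. This gives eqn.~(\ref{bound}) with $c=2^{-b}/4800$.

From the designated start state and for $T\le t<T^5$, apply the same argument with $t_1=t_2=0$ and $t_0=\max\{0,t-T^3\}$.

\paragraph{Every failure rate below one half}
Replace each switch by a group of $\rho$ copies, with $\rho$ odd. Each copy applies the original rule to the majorities of the groups that it reads. Say that a group fails when more than $p'\rho$ of its copies fail. These events are independent of each other and of the requests. By Hoeffding's inequality each has probability at most $\exp(-2\rho(p'-p)^2)$, which is at most $p_0$ for a constant $\rho$. The majorities of the groups therefore evolve as the original network under failures at rate $p_0$.

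The new pool consists of all copies of the old pool. On the event of Lemma \ref{sim}, at least a fraction $1-2\delta$ of its groups are neither wrong nor failed. In each such group at least a fraction $1-p'$ of the copies are correct. By eqn.~(\ref{delta}), the majority of the new pool is the logical efficacy, and the preceding argument applies unchanged. The network has $\rho n=O(\log T)$ switches and fan-in $\rho\Delta_0$. \hfill$\square$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Amit, D.J., and Fusi, S. (1994). Learning in neural networks with material synapses. Neural Comput. 6, 957--982.
\item Anshu, A., Breuckmann, N.P., Golowich, L., Nguyen, Q.T., and Vazirani, U. (2026). Classical adversarial fault-tolerance and PCPs. arXiv:2608.16860.
\item Benna, M.K., and Fusi, S. (2015). Computational principles of biological memory. arXiv:1507.07580.
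\item Bialek, W. (2000). Stability and noise in biochemical switches. Adv. Neural Inf. Process. Syst. 13.
\item Blum, M., Luby, M., and Rubinfeld, R. (1993). Self-testing/correcting with applications to numerical problems. J. Comput. Syst. Sci. 47, 549--595.
\item Chilappagari, S.K., and Vasi\'c, B. (2007). Reliable memories built from unreliable components based on expander graphs. arXiv:0705.0044.
\item Crick, F. (1984). Memory and molecular turnover. Nature 312, 101.
\item Datar, M., Gionis, A., Indyk, P., and Motwani, R. (2002). Maintaining stream statistics over sliding windows. SIAM J. Comput. 31, 1794--1813.
\item Fusi, S. (2021). Memory capacity of neural network models. arXiv:2108.07839.
\item Fusi, S., and Abbott, L.F. (2007). Limits on the memory storage capacity of bounded synapses. Nat. Neurosci. 10, 485--493.
\item Fusi, S., Drew, P.J., and Abbott, L.F. (2005). Cascade models of synaptically stored memories. Neuron 45, 599--611.
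\item G\'acs, P. (2001). Reliable cellular automata with self-organization. J. Stat. Phys. 103, 45--267.
\item Kaufman, T., and Lubotzky, A. (2012). Edge transitive Ramanujan graphs and symmetric LDPC good codes. Proc. STOC.
\item Krishna, A., and Z\'emor, G. (2025). Tradeoffs on the volume of fault-tolerant circuits. arXiv:2510.03057.
\item Kuznetsov, A.V. (1973). Information storage in a memory assembled from unreliable components. Probl. Inf. Transm. 9, 254--264.
\item Lahiri, S., and Ganguli, S. (2013). A memory frontier for complex synapses. Adv. Neural Inf. Process. Syst. 26, 1034--1042.
\item Lubotzky, A. (1994). Discrete Groups, Expanding Graphs and Invariant Measures (Birkh\"auser).
\item Margulis, G.A. (1973). Explicit constructions of concentrators. Probl. Inf. Transm. 9, 325--332.
\item Miller, P., Zhabotinsky, A.M., Lisman, J.E., and Wang, X.-J. (2005). The stability of a stochastic CaMKII switch: dependence on the number of enzyme molecules and protein turnover. PLoS Biol. 3, e107.
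\item Peres, Y. (1992). Iterating von Neumann's procedure for extracting random bits. Ann. Statist. 20, 590--597.
\item Romashchenko, A. (2006). Reliable computations based on locally decodable codes. Proc. STACS.
\item Sipser, M., and Spielman, D.A. (1996). Expander codes. IEEE Trans. Inf. Theory 42, 1710--1722.
\item Spielman, D.A. (1996). Highly fault-tolerant parallel computation. Proc. FOCS.
\item Taylor, M.G. (1968). Reliable information storage in memories designed from unreliable components. Bell Syst. Tech. J. 47, 2299--2337.
\item Toom, A.L. (1980). Stable and attractive trajectories in multicomponent systems. In Multicomponent Random Systems (Dekker).
\item von Neumann, J. (1956). Probabilistic logics and the synthesis of reliable organisms from unreliable components. In Automata Studies (Princeton University Press).
\item Wang, J., Brunswic, L., and Sengupta, B. (2026). What exact recall costs, and what it misses. arXiv:2612.13325.
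\item Z\'emor, G. (2001). On expander codes. IEEE Trans. Inf. Theory 47, 835--837.
\end{list}}

\end{document}
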